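# Moving Horizon Collaborative Filtering: The Long Run Average Can Be an Uncomputable Function of the Initial Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask what long run average rating a moving horizon filter earns in Dabeer's model of collaborative filtering with feedback. The filter is the exact Bayesian one, started from a finite set of ratings. For every horizon and every $\epsilon>0$, we construct an instance of the model, with low noise, very many types, and finitely many users arriving at unequal rates, together with a family of initial data sets. Depending on the data set, the expected average rating either eventually stays below $\epsilon$, or swings forever between values below $\epsilon$ and above $1-\epsilon$. No algorithm can tell which, even with an oracle for the halting problem. From every one of these data sets, a simple alternative filter earns more than $1-\epsilon$.**

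## I. Introduction

An adaptive collaborative filter (ACF) recommends an item $N_t$ to the user $M_t$ who arrives at time $t$. It observes a binary rating $Y_{M_t,N_t}$ and uses it in later decisions. Dabeer [1] proposed a Bayesian model for this loop, with the objective

$$\limsup_{T\to\infty}J_T,\qquad J_T=\frac1T\sum_{t=1}^T E[Y_{M_t,N_t}].\tag{1}$$

He replaced (1) by a moving horizon approximation, in which each decision is optimal for the present rating and the next $H$ ratings. He then studied one such decision as the noise vanishes. In this paper we put the moving horizon filter back into (1). What does it earn, and does $J_T$ converge?

One might expect a tame answer. Tastes in the model never change, and for Markov decision processes satisfying suitable ergodicity conditions, moving horizon policies approach the optimal average as $H$ grows [2]. The strongest results we know for this model of preferences are those of Bresler and Karzand [3], [4]. They design exploration schemes and, for noiseless ratings and equally active users, determine the optimal regret up to logarithmic factors in broad parameter regimes. They remark that the approach of [1] does not address exploration, but they do not analyze its long run behavior.

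We show that this behavior can be as unpredictable as the form of (1) allows. In one fixed instance of the model, which depends on $H$, it is undecidable from the initial ratings whether (1) is close to 0 or close to 1. In the second case $J_T$ also returns close to 0 infinitely often. The cause is not a failure to learn tastes: with high probability, the filter is nearly certain of the law of the ratings at all times. The cause is that nobody is shown an item twice. Promising items wait in queues, a user tries an uncertain item only when his queue is empty, and his discoveries fill the queues of others. We show that these queues can be made to carry out fictitious play [5] in any integer matrix game, and that one coordinate of the play can control nearly all the ratings.

Undecidability is known for optimal control of general partially observed processes [6]. It is also known for deterministic priority networks and Skorokhod problems [7], [8], for replicator dynamics [9], and for signed Hawkes processes [10]. In those problems the reduction chooses the dynamics. Here the hidden variables are static and i.i.d., and the decisions are dictated by Bayes' rule. Our contribution is to obtain the required dynamics from the filter itself. The auxiliary simulation of a counter machine uses known ideas: a cyclic clock as in [8], Shapley's cycles of growing length [11], and computation by piecewise linear maps [12]. The queues resemble Cottrell's inhibitory network [13].

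Section II gives the model. Section III states and proves the result, with two lemmas deferred to the appendices. Section IV discusses its scope.

## II. Data Model and Problem Formulation

We use the ratings model of [1]. Users $m$ and items $n$ are indexed by positive integers. Their types $U_m$ and $V_n$ are uniform on $\{1,\dots,K\}$ and $\{1,\dots,L\}$, and the entries $A_{k,l}$ are Bernoulli(1/2). The rating $Y_{m,n}$ is $A_{U_m,V_n}$, flipped with probability $\delta$. All these random choices are independent. The filter knows $K,L,\delta$ and the arrival law, and it may not recommend an item to a user who has already rated it. We call a rating of 1 a like and a rating of 0 a dislike.

At time 0 a finite set $S$ of ratings has been revealed. We write $J_T(S)$ for the average in (1), conditioned on $S$.

An ACF has *moving horizon $H$* if at every time $t$ it chooses $N_t$ to maximize

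$$\sum_{h=0}^H E[Y_{M_{t+h},N_{t+h}}\mid \text{past},M_t],$$

where the later decisions are taken to be optimal for a system that stops at time $t+H$. Ties may be broken by any causal rule. The case $H=0$ is the greedy filter.

The arrivals $M_t$ are i.i.d. on a finite set of users and independent of the ratings.

*Remark:* In [1] the arrivals are independent, and each of infinitely many users has positive probability at each time. To meet this condition, replace $M_t$ with probability $\gamma2^{-t}$ by a draw from a law of full support, where $\gamma$ is the small constant in (3). The proof below also covers this variant.

## III. Main Results

Section III-A states the result, and Section III-B gives a tool about matrix games. Sections III-C and III-D make the filter play a given game. Section III-E converts the play into ratings.

### A. The Long Run Average under a Moving Horizon

**Proposition 1:** Fix $H\ge0$ and $\epsilon\in(0,1/2)$. There exist $K$, a rational arrival law on $K$ users, and $\delta_0>0$ with the following property. For every rational $\delta\in(0,\delta_0)$, there exist $L$ and an algorithm that maps each program $\pi$ to a data set $S_\pi$, such that the following hold.

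1) If $\pi$ prints only finitely often, then every ACF with moving horizon at most $H$ has
$$\limsup_T J_T(S_\pi)<\epsilon.$$

2) If $\pi$ prints infinitely often, then every such ACF has
$$\liminf_T J_T(S_\pi)<\epsilon,\qquad \limsup_T J_T(S_\pi)>1-\epsilon.$$

3) One explicit ACF has $\liminf_T J_T(S_\pi)>1-\epsilon$ for all $\pi$.

*Proof:* The proof occupies Sections III-B to III-E.

The set of programs that print infinitely often is $\Pi^0_2$-complete [14]. Hence no algorithm separates the first two cases, even with a halting oracle. This degree of difficulty is exact. With computable tie-breaking, $J_T(S)$ is a computable rational number, and the cases are separated by the $\Pi^0_2$ statement "$J_T(S)>1/2$ infinitely often." By Part 3, it is equally hard to decide whether the moving horizon approximation loses almost nothing or almost everything in (1).

### B. Perturbed Fictitious Play

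Let $\Gamma$ be an integer $d\times d$ matrix. For $x\in\mathbb Z_+^d$, let $|x|=\sum_jx_j$, and call $(\Gamma x)_j$ the *payoff* of coordinate $j$. A *play* is a sequence $x(t)\in\mathbb Z_+^d$ with $|x(t)|\to\infty$, in which at most one coordinate moves at each step. A move adds 1, and coordinate $j$ may move at step $t+1$ only if

$$(\Gamma x(t))_j\ge\max_k(\Gamma x(t))_k-|x(t)|^{2/3}.\tag{2}$$

**Lemma 1:** For every $\eta>0$ there exist an integer matrix $\Gamma$ and an algorithm that, given $\pi$ and $Z_0$, outputs a vector $x(0)$ with $|x(0)|\ge Z_0$ and the following properties.

1) If $\pi$ prints finitely often, then $x_1(t)$ is bounded in every play from $x(0)$.

2) Otherwise there are sequences $C_k,C'_k\to\infty$ such that, in every play from $x(0)$,
$$|x(t)|\le C_k\ \Rightarrow\ |x(t)|-x_1(t)\le\eta C_k,$$
$$|x(t)|\le C'_k\ \Rightarrow\ x_1(t)\le\eta C'_k.$$

*Proof:* See Appendix I.

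### C. A Population for a Given Game

It suffices to prove Proposition 1 for small rational $\epsilon$, with weak inequalities and with $3\epsilon$ in place of $\epsilon$. Take $\Gamma$ from Lemma 1 with $\eta=\epsilon/20$, and put

$$\theta=\frac1{8(H+1)},\qquad \zeta=\min\Big\{\frac{\theta^2}2,\epsilon\Big\},\qquad\gamma=\frac{\zeta}{100(H+1)^2}.\tag{3}$$

Let $w=3\max\{1,\max_{j,k}|\Gamma_{jk}|\}$ and $W_{jk}=w-\Gamma_{jk}$, so that $2w/3\le W_{jk}\le4w/3$.

*Users:* There are three kinds of users. *Players* carry out the game, *sorters* supply items to the others, and the *audience* makes most of the visits.

The players form $d$ groups. Group $j$ has $(1/\theta-1)(W_{jj}-1)$ *inner* members and $2w/\theta$ *outer* members. Let $\Lambda_j$ consist of the inner members of group $j$, together with $W_{jk}/\theta$ outer members of group $k$ for each $k\ne j$. Each member of group $j$ *follows* everyone in $\Lambda_j$ except himself. Fix an outer member $o_j$ of each group, and write $o=o_1$.

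Number the players $1,\dots,r$. There are $r$ sorters $s_1,\dots,s_r$ and $b$ audience members, and we set $K=2r+b$. The arrival probabilities are proportional to

- $(2/\theta)^{r+1-i}$ for sorter $s_i$,
- $1$ for each player,
- $\theta\zeta/(8w)$ for each audience member.

Choose $b$ so large that the audience has total probability at least $1-\gamma$. Let $p$ be the probability of one player, and put $\rho=p/w$. Each audience member then has probability $q=\theta\zeta\rho/8$. Finally, let $\xi=\theta\zeta/(4b^2)$.

*Ratings:* We define a law $\mu$ on $\{0,1\}^K$ for the ratings of one item, using independent coins.

1) The sorters, in order, like the item with probability $\theta$ each, until the first dislike. The *topic* of the item is the index of that dislike, or 0 if there is none.

2) On topic $k\ge1$, player $k$ likes the item with probability $\theta$. If he does, he *endorses* it, and each of his followers likes it with probability $1/2$.

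3) On topic 0, each audience member likes the item with probability $\zeta/2$.

4) For an item endorsed by $o$, draw one Bernoulli($\zeta$) bit. Each audience member's rating is this bit, flipped with probability $\xi$.

5) Every rating not specified above is Bernoulli($\xi$).

Given $A$ and $U_1,\dots,U_K$, the rating vectors of different items are i.i.d. Let $G$ be the event that their common law is $\mu$.

**Lemma 2:** There is $\delta_0>0$ such that for each rational $\delta\in(0,\delta_0)$, some $L$ gives $P(G)>0$. Any finite set of ratings by the $K$ users can then be effectively extended, by adding items rated by all $K$ users, to a set $S$ with $P(G\mid S)\ge1-\gamma^2$.

*Proof:* The law $\mu$ is rational and has full support. For $\delta<1/2$, the noise channel on $\{0,1\}^K$ is an invertible stochastic matrix, and it tends to the identity as $\delta\to0$. So for small rational $\delta$, the preimage $\nu$ of $\mu$ is a rational probability vector. Let $L$ be a common denominator of its entries. The event $G$ occurs if $U_m=m$ for $m\le K$ and the columns of $A$ have empirical law $\nu$. Thus $P(G)>0$.

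Now append copies of a block of fully rated items whose empirical law is exactly $\mu$. There are finitely many competing laws $\mu'\ne\mu$. Since $D(\mu\Vert\mu')>0$, the likelihood ratio of each to $\mu$ tends to zero with the number of copies. The posterior is a computable rational number, so we can stop when it is large enough. ∎

*Pools and queues:* The following terms refer to revealed ratings. An item is *unsorted at level $j$*, for $0\le j<r$, if $s_1,\dots,s_j$ have liked it and nobody else has rated it. Level 0 consists of the new items.

- The *pool* of sorter $s_i$ consists of the unsorted items at level $i-1$.
- The *pool* of player $k$ consists of the items of topic $k$ rated by exactly $s_1,\dots,s_k$.
- The *pool* of an audience member consists of the items known to have topic 0 that he has not rated.
- The *queue* of a player consists of the items he has not rated that have been endorsed by someone he follows.

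An item is *released* once $o$ has been seen to endorse it.

A history is *regular* if every item is of one of four kinds:

- it is unsorted;
- it has known topic 0, and any further ratings are by the audience;
- it has known topic $k\ge1$, and any further ratings are by player $k$ or, after endorsement, by his followers or (if $k=o$) by the audience;
- it has been rated by all $K$ users.

**Lemma 3:** Suppose the history is regular, no pool is empty, and the posterior probability of $G$ is at least $1-\gamma$. Then an ACF with moving horizon at most $H$ obeys the following rules.

1) A sorter gets an item from his pool.

2) A player gets an item from his queue if it is nonempty, and from his pool otherwise.

3) An audience member gets an item from his pool or a released item. He never gets a released item that has audience dislikes and no audience likes. If some released item that he has not rated has no audience dislike, he gets a released item.

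*Proof:* See Appendix II.

These rules preserve regularity.

### D. The Filter Plays the Game

Given $x(0)$, we build a regular data set as follows. Put $|x(0)|$ items in every pool except that of $s_1$, which is infinite. Put $(Wx(0))_j$ items in the queue of each player in group $j$. For this, use items endorsed by an inner member whom he follows and already rated by all other followers of that member. Then extend the data by Lemma 2. With $x(0)$ from Lemma 1 and $Z_0$ from the next lemma, the result is $S_\pi$.

Let $I_i(t)$ be the number of pool items given to player $i$ at times $1,\dots,t$, and set

$$x_j(t)=x_j(0)+I_{o_j}(t).$$

**Lemma 4:** There is $Z_0$ such that, for $|x(0)|\ge Z_0$ and any ACF with moving horizon at most $H$, the following hold together with probability at least $1-\epsilon$. The event $G$ occurs, the rules of Lemma 3 are always obeyed, $x(t)$ is a play of $\Gamma$, and

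$$\rho t/2\le|x(t)|\le2\rho t\quad\text{for all large }t.\tag{4}$$

*Proof:* Let $\Delta(t)=(|x(0)|+t)^{3/5}$. Implied constants below do not depend on $x(0)$ or $t$.

The posterior probability of $G^c$ is a nonnegative martingale that starts at or below $\gamma^2$. So it ever exceeds $\gamma$ with probability at most $\gamma$.

Given $G$, the following are martingales with increments bounded by 1:

- the number of visits of a user, minus its mean;
- the number of pool items liked by a sorter or player, minus $\theta$ times the number of pool items he has rated.

By Azuma's inequality, each exceeds $\Delta(t)$ in absolute value at time $t$ with probability at most $2\exp(-(|x(0)|+t)^{1/5}/2)$. For large $Z_0$, these bounds sum to at most $\gamma$ over all times and all the martingales. In the variant of Section II, we also exclude the event that some arrival is replaced, which has probability at most $\gamma$. Together with $G^c$, the excluded events have probability at most $4\gamma\le\epsilon$. We work outside them.

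As long as the rules hold, the arrival law makes each finite pool fill at a rate at least twice its owner's arrival rate. Its size is therefore at least $|x(0)|+qt-O(\Delta(t))$, which is positive for large $Z_0$. By induction and Lemma 3, the rules hold forever.

Let $Q_i(t)$ be the queue length of a player $i$ in group $j$. His queue gains the endorsements of those he follows. It loses one item at each of his visits, except the $I_i(t)$ visits at which he uses his pool. Put $\tilde I_i=I_i$ for outer members and $\tilde I_i=(1-\theta)I_i$ for inner members. Then

$$Q_i(t)=(Wx(0))_j+\theta\sum_{l\in\Lambda_j}I_l(t)+\tilde I_i(t)-pt+O(\Delta(t)).\tag{5}$$

For $i,i'$ in the same group, this gives $Q_i-Q_{i'}=\tilde I_i-\tilde I_{i'}+O(\Delta)$. The count $\tilde I_i$ increases only when $Q_i=0\le Q_{i'}$. Looking at its last increase, we get $\tilde I_i(t)\le\tilde I_{i'}(t)+O(\Delta(t))$. The same holds with $i$ and $i'$ exchanged, so throughout group $j$,

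$$\tilde I_i(t)=x_j(t)-x_j(0)+O(\Delta(t)).$$

Up to this error, the inner members contribute $(W_{jj}-1)(x_j(t)-x_j(0))$ to the second term of (5). The members of group $k\ne j$ contribute $W_{jk}(x_k(t)-x_k(0))$. Hence

$$\begin{aligned}Q_i(t)&=(Wx(t))_j-pt+O(\Delta(t))\\&=w|x(t)|-pt-(\Gamma x(t))_j+O(\Delta(t)).\end{aligned}\tag{6}$$

Since $Q_i\ge0$, we have $(4w/3)|x(t)|\ge pt-O(\Delta(t))$. When a coordinate is about to move, some queue is empty, and then $(2w/3)|x(t)|\le pt+O(\Delta(t))$. These two bounds give (4). The first, together with $|x(t)|\ge|x(0)|$, also gives $|x(0)|+t=O(|x(t)|)$ for large $Z_0$.

Finally, $x_j$ moves only when $Q_{o_j}=0\le Q_{o_k}$ for every $k$. By (6), its payoff is then within $O(|x(t)|^{3/5})$ of the maximum. This implies (2) for large $Z_0$. ∎

### E. The Ratings of the Audience

Consider an item that $o$ takes from his pool. Call it a *hit* if he endorses it and every audience member would like it. Call it *mixed* if he endorses it and the audience's ratings are not unanimous. Given $G$,

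$$P(\text{hit})\ge\tfrac34\theta\zeta,\qquad P(\text{hit or mixed})\le\tfrac54\theta\zeta,\qquad P(\text{mixed})\le b\xi.$$

These probabilities are unchanged by conditioning on the past and on the full rating vectors of the items $o$ took earlier. By the strong law for martingales, each count up to time $t$ is almost surely the corresponding probability times $I_o(t)$, plus $o(t)$. The same law applies to likes of topic 0 items. We work on the event of Lemma 4, and write $\bar Y_T=T^{-1}\sum_{t\le T}Y_{M_t,N_t}$.

*Low averages:* Every like comes from a user outside the audience, from an item of topic 0, or from a hit or mixed item. Since $b\theta\zeta=8bq/\rho\le8/\rho$,

$$\bar Y_T\le\gamma+\frac\zeta2+\frac{5b\theta\zeta I_o(T)}{4T}+o(1)\le\epsilon+\frac{10x_1(T)}{\rho T}+o(1).\tag{7}$$

If $\pi$ prints finitely often, then $x_1$ is bounded, so $\limsup\bar Y_T\le\epsilon$. Otherwise take $T=\lfloor C'_k/(2\rho)\rfloor$. By (4) and Lemma 1, $x_1(T)\le2\eta\rho T+o(T)$. Then (7) gives $\bar Y_T\le2\epsilon+o(1)$.

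*High averages:* Suppose $\pi$ prints infinitely often, and take $T=\lfloor C_k/(2\rho)\rfloor$ with $k$ large. For $\epsilon T\le t\le T$, (4) and Lemma 1 give

$$x_1(t)\ge\rho t/2-2\eta\rho T-o(T)\ge0.4\rho t-o(T).$$

So at least $2.4qt-o(T)$ hits have been released by time $t$, while each audience member has made $qt+o(T)$ visits. He therefore always has an unrated hit, and by Lemma 3 he gets only released items during this period.

A released item that the whole audience would dislike receives at most one audience rating. A mixed item receives at most $b$. The audience's dislikes of released items thus number at most

$$(1+b^2\xi)I_o(T)+o(T)\le2\gamma T+o(T).$$

Adding the first $\epsilon T$ steps and the visits of other users, we get $\bar Y_T\ge1-2\epsilon-o(1)$.

The times $T$ used above are deterministic, and the event of Lemma 4 has probability at least $1-\epsilon$. Fatou's lemma now gives Parts 1 and 2 with $3\epsilon$.

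*A good filter:* Always serve sorters and players from their pools. Give an audience member a released item that he has not rated and that has no audience dislike, if there is one, and a pool item otherwise. If a required pool is empty, use a new item.

As in Lemma 4, with probability at least $1-\epsilon$ the event $G$ occurs and no pool ever empties. Now $I_o(t)=pt+o(t)$, so at least $6qt-o(t)$ hits have been released by time $t$. The preceding count of dislikes gives $\liminf\bar Y_T\ge1-3\gamma$. This proves Part 3 and completes the proof of Proposition 1. ∎

## IV. Conclusion

Each decision of a moving horizon filter is a finite computation. We have shown that its long run average can nevertheless be impossible to approximate from the initial data, and that its running average can swing over almost all of $[0,1]$ while tastes remain fixed.

The result is a worst case statement. The numbers $K$ and $L$ are very large and depend on $H$ and $\epsilon$, and $L$ also depends on $\delta$. The result concerns the exact filter at a fixed small $\delta$. It does not cover the limiting Max-Type, Local-Popularity rule of [1], and it does not conflict with the single decision analysis given there.

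We have not shown that the filter itself generates the data sets $S_\pi$ from an empty history. We have also not treated uniform arrivals, or identically distributed arrivals of infinite support. Whether the averages converge in those settings remains open.

## Appendix I
## Proof of Lemma 1

Notation introduced in this appendix is local to it.

*The machine:* A two-counter machine has states $1,\dots,Q$. Its next state and its counter increments $\Delta_1,\Delta_2\in\{-1,0,1\}$ depend on its present state and on which counters are zero. Minsky [15, Ch. 14] showed that such a machine can simulate any Turing machine step by step, under a computable encoding of the input.

Applying this to a universal Turing machine, we fix a two-counter machine that never stops and has some *marked* states. It starts in the unmarked state 1 with counters $(i,0)$, where $i$ is computable from $\pi$. It visits marked states infinitely often exactly when $\pi$ prints infinitely often.

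*A piecewise linear step:* Say that $v=(z,s,z_1,z_2,f)$ *encodes* state $q$ and counters $i_1,i_2$ if

$$z>0,\qquad|s/z-q|\le1/4,\qquad 0.9\le2^{i_l}z_l/z\le1.1\quad(l=1,2).$$

A *case* $\chi$ specifies a state $q$ and which counters are zero. With $q',\Delta_1,\Delta_2$ the machine's instruction in that case, define

$$T_\chi v=\big(2z,\ 2q'z,\ 2^{1-\Delta_1}z_1,\ 2^{1-\Delta_2}z_2,\ 4z\,1(q'\text{ is marked})\big),$$

$$\psi_\chi(v)=(4|s-qz|-z)_++\sum_{l=1}^2\big(\pm(4z_l-3z)\big)_+.$$

The sign is minus if $\chi$ says that counter $l$ is zero, and plus otherwise. On an encoding, $\psi_\chi=0$ for the true case and $\psi_\chi\ge0.6z$ for every other case. Also, all entries of $T_\chi v$ lie in $[0,6Qz]$. So the map

$$F(v)=\sum_\chi\big(T_\chi v-10Q\psi_\chi(v)\mathbf 1\big)_+$$

equals $T_\chi v$ for the true case.

The map $F$ is nonnegative and is built from integer linear maps and positive parts. Carrying each signed quantity as its positive and negative parts, we can write

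$$F=\phi_D\circ\dots\circ\phi_1,\qquad\phi_m(u)=(B_mu)_+,$$

with integer matrices $B_m$ and $D\ge4$.

*The game:* Let $\lambda$ be a large perfect square, and put

$$\kappa=\lambda^{3/2},\quad P=2D,\quad\alpha=\lambda^{P-2},\quad\beta=1+\lambda+\dots+\lambda^{P-2}.$$

There are *clocks* $c_n$, indexed modulo $P$. Each is a coordinate of $x$, except that $c_1=g+g'$ is the sum of two coordinates. We take $x_1=g$.

The remaining coordinates are *registers*. They are the entries of vectors $y^m,\bar y^m$, indexed modulo $D$, which have the dimension of the output of $\phi_m$. *Stage* $m$ consists of $y^m$ and $\bar y^{m-2}$, whose *targets* are respectively

$$\bar y^m+\kappa B_m(y^{m-1}-\bar y^{m-1})\qquad\text{and}\qquad y^{m-2}.$$

No target involves a register of its own stage.

Let $G_n=\alpha c_n+\beta c_{n-1}$. Let $\sigma$ be the $f$ entry minus the $z$ entry of $y^0-\bar y^0$. The following payoffs define $\Gamma$.

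| Coordinate | Phase | Payoff |
|---|---|---|
| $c_n$, $n\not\equiv1$ | $n$ | $G_n$ |
| $g'$ | 1 | $G_1$ |
| $g$ | 1 | $G_1+\sigma$ |
| register of stage $m$ | $2m$ | $G_{2m}+\text{target}-\text{value}$ |

Choose $\lambda\ge\max\{100,6/\eta\}$ so large that the absolute coefficients of $\sigma$, and of each form "target minus value," sum to at most $\lambda^2/8$.

Let $Z$ be a multiple of $2^{i+1}\lambda^P$ with $Z\ge\max\{2Z_0,C8^i\}$, where $C$ is a large constant depending only on the game. Write $a_n=Z\lambda^n$. The starting point has

$$c_0=Z/2,\qquad c_n=a_n\ \ (-P<n<0),\qquad g=0,\qquad y^0=(Z,Z,2^{-i}Z,Z,0).$$

All other registers start at zero. Fix any play from this point.

*The clocks run in order:* For $n\ge0$, let $t_n$ be the first time at which $c_n=a_n/2$. *Window $n$* runs from $t_n$ to $t_{n+1}$. Put $h_n=c_n(t_{n+1})$ for $n\ge0$, and $h_n=a_n$ for $-P<n<0$. Define

$$R_m=Z(\lambda/2)^{2m},\qquad e_n=(da_{n+1})^{2/3}+1,\qquad\omega_n=(1-2^{-n})/10.$$

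We prove the following by induction on $n$, with $m=\lceil n/2\rceil$.

(a) Window $n$ is finite, and only coordinates of phases $n$ and $n+1$ move in it.

(b) All registers are at most $R_m$ in window $n$.

(c) The ratio $(h_n-h_{n-1})/(a_n-a_{n-1})$ is within $\omega_{n+1}$ of 1.

The earlier instances give $0.9a_j\le h_j\le1.1a_j$ for $j<n$. They also show that the clocks other than $c_n$ equal $h_{n-1},\dots,h_{n+1-P}$ at time $t_n$. Define $c^*$ by

$$(\beta-\alpha)(c^*-h_{n-1})=\alpha(h_{n-1}-h_{n+1-P}).$$

The same identity holds with $a_n$ in place of $c^*$ and $a_j$ in place of $h_j$. The right side is $\alpha$ times a sum of earlier increments of $h$. Hence $(c^*-h_{n-1})/(a_n-a_{n-1})$ is within $\omega_n$ of 1. Let $\tau=2^{-n}a_n/100$. Changing $c^*$ by at most $\tau$ keeps this ratio within $\omega_{n+1}$ of 1. In particular, $c^*\pm\tau\in[0.9a_n,1.1a_n]$.

We check that each step in the window preserves four properties:

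- only phases $n$ and $n+1$ have moved since $t_n$;
- all registers are at most $R_m$;
- $c_n\le c^*+\tau$;
- if $c_{n+1}$ has moved since $t_n$, then $c_n\ge c^*-\tau$.

While they hold, $|x|\le da_{n+1}$. The tolerance in (2) is then at most $e_n-1$, and $e_n\le R_m/2$ for large $C$. Each payoff differs from the $G$ of its phase by at most $\lambda^2R_m/8=R_{m+1}/2$, and each $G_j$ is itself a payoff. Thus a coordinate of phase $j$ can move only if

$$G_j\ge\max_lG_l-R_{m+1}.\tag{8}$$

Since $R_{m+1}\le Z(\lambda/2)^{n+3}$ and $\beta-\alpha\ge\lambda^5$, we have

$$R_{m+1}<\beta a_n/4,\qquad R_{m+1}/(\beta-\alpha)+1\le\tau.\tag{9}$$

For the first property, note that $G_{n+1}\ge\beta a_n/2$, whereas $G_j\le2.2\beta a_n/\lambda$ for $j\not\equiv n,n+1,n+2$. Also,

$$G_{n+1}-G_{n+2}=\beta c_n-(\beta-\alpha)c_{n+1}-\alpha c_{n+2}\ge\beta a_n/4.$$

Before $c_{n+1}$ moves, this follows from $c_n\ge a_n/2$. Afterwards it follows from $c_n\ge0.9a_n$, $c_{n+1}\le\lambda a_n/2$ and $\lambda(\beta-\alpha)<\beta$. By (8) and (9), no other phase can move.

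For the second property, only stage $m$ can move. Its targets are zero if $m=0$, and at most $\lambda^2R_{m-1}/8=R_m/2$ otherwise. Comparing its payoff with that of $c_{2m}$, we see that a register moves only when its value is at most its target plus $e_n-1$. So it stays at most $R_m$.

The last two properties follow from (8), (9) and the identity

$$G_{n+1}-G_n=\alpha(c_{n+1}-h_{n+1-P})+(\beta-\alpha)(c_n-c^*).$$

Indeed, a move of $c_n$ requires $c_n\le c^*+\tau-1$, and the first move of $c_{n+1}$ requires $c_n\ge c^*-\tau$.

Since $|x|$ is bounded in the window and tends to infinity, the window ends. At its end $|h_n-c^*|\le\tau$. This proves (a)–(c).

*The registers iterate $F$:* Put $t_{-1}=0$. Between $t_{2m-1}$ and $t_{2m+1}$, the only registers that move are those of stage $m$, so their targets are constant. None moves beyond its target plus $e_{2m}$.

For $m\ge1$, the clock $c_{2m}$ moves at time $t_{2m}$. By (2), each of these registers is then at least its target minus $e_{2m}$. This also holds for $m=0$, where the targets are zero. Hence, throughout window $2m$,

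$$\big|\text{value}-\max\{\text{value at }t_{2m-1},\ \text{target}\}\big|\le e_{2m}.\tag{10}$$

At time $t_{2m-1}$, for $m\ge1$, the vectors $y^m$ and $\bar y^m$ agree entrywise within $e_{2m}$. To see this, note that $\bar y^m$ has never exceeded its nondecreasing target $y^m$ by more than this amount. In the other direction, if $m<D$ then $y^m$ is still zero. If $m\ge D$, then $\bar y^m$ was updated in stage $m+2-D$, after the last update of $y^m$ in stage $m-D$.

Let $u_m$ be the value of $y^m-\bar y^m$ at time $t_{2m+1}$. By (10),

$$u_m=(\kappa B_mu_{m-1})_++O(e_{2m}).$$

Therefore $v_k=u_{kD}$ satisfies

$$v_{k+1}=\kappa^DF(v_k)+O\big(Z^{2/3}\lambda^{4kD/3}\big),$$

and $v_0$ is within $O(Z^{2/3})$ of the initial $y^0$. The constants depend only on the game.

On encodings, $F$ does not decrease $z$, $z_1$ or $z_2$. So, as long as the accumulated relative error is small, these entries of $v_k$ are at least $2^{-i-1}Z\lambda^{3kD/2}$. The relative error at step $k$ is then

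$$O\big(2^iZ^{-1/3}\lambda^{-kD/6}\big).\tag{11}$$

Its sum over $k$ is as small as we wish when $C$ is large. The ratios $z_l/z$ accumulate these errors multiplicatively, while $s/z$ and $f/z$ are set afresh at each step. By induction, $v_k$ encodes the machine's configuration after $k$ steps. Moreover, $f/z$ is within $1/4$ of 2 if the state is marked, and within $1/4$ of 0 otherwise.

*The output:* Phase 1 moves only in windows $kP$ and $kP+1$. In these windows $y^0-\bar y^0=v_k+O(e_{kP})$. By (11), $|\sigma|$ exceeds the tolerance in (2), and $\sigma$ is positive exactly when step $k$ is marked. Hence $g'$ cannot move at a marked step, and $g$ cannot move at an unmarked one. This proves Part 1.

For Part 2, let step $k$ be marked and large, and put $n=kP+1$. At time $t_n$, the coordinate $g'$ and the clocks other than $c_1$ sum to at most $h_{n-P}+\dots+h_{n-1}\le1.2a_{n-1}$. By (b), the registers sum to $o(a_n)$, uniformly over plays. Thus

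$$|x(t)|\le a_n/3\ \Rightarrow\ t<t_n\ \Rightarrow\ |x(t)|-g(t)\le2a_{n-1}.$$

Similarly, $|x(t)|\le a_{n+1}/3$ implies $g(t)\le h_n\le2a_n$. Since $6/\lambda\le\eta$, the numbers $a_n/3$ and $a_{n+1}/3$, taken along the large marked steps, are the required sequences. ∎

## Appendix II
## Proof of Lemma 3

Let user $m$ arrive. We take the horizon to be $H$, since all the bounds also hold for shorter horizons. Conditioning on $G$ and the history, let $f_n$ be the probability that $m$ likes item $n$. Let $u_n$ be the largest such probability among audience members who have not rated $n$, or 0 if there are none.

*The effect of looking ahead:* Consider an idealized problem in which $G$ is known and the next $H$ arrivals are uniform over the audience members other than $m$. Conditioning on $G$ changes the value of any strategy by at most $(H+1)\gamma$. The condition on the arrivals fails with probability at most $3H\gamma$, including the replacements of Section II, so imposing it changes the value by at most $3H^2\gamma$. The item chosen by the filter is therefore within $8(H+1)^2\gamma\le\zeta/8$ of optimal in the idealized problem.

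In that problem, let $V$ be the optimal total for the next $H$ arrivals if nothing is recommended now. Let $V+g_n$ be the optimal total if $n$ is recommended now. The gain $g_n$ has three properties.

First, $g_n\ge0$, because the new rating can be ignored and $m$ does not return.

Second, $g_n=0$ if $Y_{m,n}$ is conditionally independent of the other audience ratings of $n$. This holds on items of topic 0. It also holds on released items when $m$ is outside the audience.

Third, $g_n\le Hu_n$. Indeed, given $G$ and the history, different items are independent. A strategy that uses $Y_{m,n}$ can thus be imitated by drawing a private copy of the unrevealed ratings of $n$, and recommending an otherwise unused new item whenever $n$ is called for. Only the reward from $n$ can be lost, and its expectation is at most $Hu_n$.

By the first property, the chosen item $n$ satisfies

$$f_n+g_n\ge\max_{n'}f_{n'}-\zeta/8,\tag{12}$$

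where $n'$ ranges over the items available to $m$.

If an item is neither released nor known to have topic 0, then

$$u_n\le\theta\zeta/2+\theta\zeta+\xi\le2\theta\zeta.\tag{13}$$

This is because it has topic 0 with probability at most $\theta$, and is endorsed by $o$ with probability at most $\theta$. A released item with audience dislikes and no audience likes has $u_n\le2\xi\le2\theta\zeta$, by Bayes' rule.

*Sorters and players:* For these users, (13) and the properties above give $g_n\le2H\theta\zeta\le\zeta/4$ on every item. Queue items have $f_n=1/2$, and pool items have $f_n=\theta$. The other available items satisfy the following bounds.

- For a sorter, $f_n\le\theta^2+\xi$.
- For a player and an item of known topic, $f_n\le\theta/2+\xi$.
- For a player and an unsorted item, the topic is his own with probability at most $1-\theta$. Hence $f_n\le(1-\theta)\theta+\theta(\theta/2+\xi)$.

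In each case $f_n\le\theta-\theta^2/2+\xi$. Since $\xi+\zeta/4+\zeta/8<\theta^2/2$, inequality (12) excludes all these items. It also excludes pool items when the queue is nonempty. This proves Rules 1 and 2.

*The audience:* A pool item has $f_n=\zeta/2$ and $g_n=0$. An item with $u_n\le2\theta\zeta$ has

$$f_n+g_n\le2(H+1)\theta\zeta=\zeta/4,$$

so (12) excludes it. Finally, a released item with no audience dislike has $f_n\ge\zeta$. If one is available, (12) also excludes the pool. This proves Rule 3. ∎

## References

[1] O. Dabeer, "Adaptive collaborating filtering: The low noise regime," *Proc. IEEE International Symposium on Information Theory*, 2013.

[2] O. Hernández-Lerma and J. B. Lasserre, "Error bounds for rolling horizon policies in discrete-time Markov control processes," *IEEE Transactions on Automatic Control*, vol. 35, 1990.

[3] G. Bresler and M. Karzand, "Regret bounds and regimes of optimality for user-user and item-item collaborative filtering," *IEEE Transactions on Information Theory*, vol. 67, 2021.

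[4] M. Karzand and G. Bresler, "Optimal sequential recommendations: Exploiting user and item structure," arXiv:2504.19476, 2025.

[5] G. W. Brown, "Iterative solution of games by fictitious play," in *Activity Analysis of Production and Allocation*, Wiley, 1951.

[6] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence*, vol. 147, 2003.

[7] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Annals of Applied Probability*, vol. 19, pp. 2008–2037, 2009.

[8] D. Gamarnik and D. Katz, "Stability of Skorokhod problem is undecidable," arXiv:1007.1694, 2010.

[9] G. P. Andrade, R. Frongillo, and G. Piliouras, "No-regret learning in games is Turing complete," arXiv:2202.11871, 2022.

[10] B. Baeumer and C. Kresin, "Undecidability of stationarity for signed ReLU Hawkes processes," arXiv:2612.04766, 2026.

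[11] L. S. Shapley, "Some topics in two-person games," in *Advances in Game Theory*, Princeton University Press, 1964.

[12] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoretical Computer Science*, vol. 132, 1994.

[13] M. Cottrell, "Mathematical analysis of a neural network with inhibitory coupling," *Stochastic Processes and their Applications*, vol. 40, 1992.

[14] R. I. Soare, *Recursively Enumerable Sets and Degrees*, Springer, 1987.

[15] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.
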